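# Iterated least weighted squares with quantile weights: a preserved breakdown point and an exploding maximum bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-step least weighted squares estimator with quantile weights (2S-LWS-Q) inherits the breakdown point of its initial estimate. We ask how robust it remains when the second step is repeated, each time with exact minimization. For data in general position, the whole sequence of iterates keeps the initial finite-sample breakdown point, up to the maximal equivariant value. This protection is however not uniform in the sample size $n$. Suppose that regressors and errors are normal, a fraction $\nu\in(0,1/2)$ of the data is contaminated, and the initial estimator has a bounded bias. The large-sample maximum bias then grows exponentially with the number of steps, and we find the exact rate. If there are $p\ge3$ regressors and no intercept, and the iteration starts at least trimmed squares, the maximum bias over all steps lies between $\exp(n^{\lfloor p/3\rfloor-o(1)})$ and $\exp(n^{p+o(1)})$. In that setting, $n^\alpha$ outliers already make the bias diverge if $\alpha>1/(\lfloor p/3\rfloor+1)$.

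*Keywords:* breakdown point, iterative reweighting, least weighted squares, maximum bias

*JEL classification:* C13, C20, C21

## 1 Introduction

High breakdown-point regression estimators such as least trimmed squares (LTS) are imprecise in clean data, and they are therefore usually followed by a reweighting step (Rousseeuw and Leroy, 1987; Gervini and Yohai, 2002). Čížek (2007, 2011) carries out this step by least weighted squares (Víšek, 2002) with data-dependent weights. The variant that is most efficient in his simulations, 2S-LWS-Q, divides each ordered squared residual by its value at the initial fit and multiplies it by a chi-square quantile. It has no tuning constant, rejects no observation, and retains the asymptotic breakdown point of the initial fit. Čížek (2007, Section 3) remarks that the step can be repeated and that little precision is gained by doing so. Whether anything is *lost* does not seem to have been asked.

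Existing theory does not settle this question. Finitely many steps typically inherit the breakdown point and tail behavior of the start (Simpson and Yohai, 1998; Jurečková, 2012). Guarantees for arbitrarily many steps rest on a bounded loss with a fixed scale (Yohai, 1987), on a contraction property (Dalalyan and Minasyan, 2022), or on the absence of contamination (Johansen and Nielsen, 2013; Jiao, 2026). None of these is available here. The closest results are those of Rousseeuw and Croux (1994) on $k$-step M-estimators of location and scale and of Croux et al. (2010) on the $k$-step sign covariance matrix. For scale and scatter, the maximum bias can deteriorate considerably with $k$, but there the iterates approach an estimator whose breakdown point is itself lower.

We show that iterated 2S-LWS-Q behaves differently.

1. The finite-sample breakdown point survives infinitely many steps, although no contraction takes place. The proof also covers iteratively reweighted redescending M-estimation with the scale re-estimated in every step.
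2. In the normal model with a contaminated fraction $\nu$, the maximum bias grows at an explicit exponential rate $\kappa(\nu)>1$ per step. For example, $\kappa(0.1)\approx1.34$. The large-sample bias of the fully iterated estimator is thus infinite for every $\nu>0$, even in simple regression.
3. In the normal model with $p\ge3$ regressors, no intercept, and the LTS start, the maximum bias over all steps is $\exp(n^{\Theta(p)})$. A vanishing fraction of outliers suffices for divergence: for large $p$, their number can be an arbitrarily small power of $n$.

These results contrast with those for S- and MM-estimators, whose high breakdown points come with finite large-sample bias curves (Martin et al., 1989; Berrendero et al., 2007).

Section 2 defines the iteration. Its breakdown point is derived in Section 3 and its maximum bias in Section 4. The appendices contain the proofs.

## 2 Two-step least weighted squares and its iteration

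We work with the model $y_j=x_j^\top\beta^0+\varepsilon_j$, $j=1,\dots,n$, where $x_j\in\mathbb R^p$. The residuals are $r_j(b)=y_j-x_j^\top b$, and their ordered absolute values are $R_1(b)\le\dots\le R_n(b)$. We write $\langle b\rangle=1+\|b\|$.

Let $F_\chi$ be the $\chi^2_1$ distribution function. Let $\mu_1<\dots<\mu_n$ be proportional to $F_\chi^{-1}\{(2i-1)/(2n)\}$ and sum to one, and put $\mu(I)=\sum_{i\in I}\mu_i$. Then $\mu_i\asymp i^2/n^3$ for $i\le3n/4$, $\mu_n=O(n^{-1}\log n)$, and

$$\sum_{i\le tn}\mu_i\to H(t)=\int_0^tF_\chi^{-1}(u)\,du,\qquad H(1)=1 .$$

For a current fit $\beta$ with $z$ zero residuals, the 2S-LWS-Q criterion is

$$S(b|\beta)=\sum_{i=1}^nw_i(\beta)R_i^2(b),\qquad w_i(\beta)=\frac{\mu_{i'}}{R_{i'}^2(\beta)},\quad i'=\max\{i,z+1\}.\tag{1}$$

These are the weights (10) of Čížek (2007) up to a common factor, except that we evaluate $F_\chi^{-1}$ for the lowest $z+1$ ranks at the midpoint $(2z+1)/(2n)$ rather than at $(z+1)/n$.

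An *iteration* is any sequence that starts at an initial estimate $\hat\beta_0$ and satisfies

$$\hat\beta_{k+1}\in\arg\min_{b\in\mathbb R^p}S(b|\hat\beta_k).$$

Thus $\hat\beta_1$ is the 2S-LWS-Q estimator. The step is regression, scale, and affine equivariant. We need neither uniqueness of the minimizers nor convergence of the sequence.

Since $S(\beta|\beta)\le1$, consecutive iterates $\beta,b$ satisfy $S(b|\beta)\le1$. Let $I$ be a nonempty set of ranks with $R_i(\beta)>0$. Let $S_I$ be the corresponding part of the sum (1), and put $\Gamma_I(b)=\prod_{i\in I}R_i(b)^{\mu_i/\mu(I)}$. The inequality between arithmetic and geometric means gives

$$\frac{\Gamma_I^2(b)}{\Gamma_I^2(\beta)}\le\frac{S_I(b|\beta)}{\mu(I)}\le\frac1{\mu(I)} .\tag{2}$$

Taking all ranks shows that the iteration never increases a weighted geometric mean of the ordered residuals, as long as none of them vanishes. This descent property does not make the iteration safe. Shrinking a huge residual by some factor is rewarded equally however huge it remains, and the reward can pay for a worse fit to the clean data.

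## 3 Fundamental properties of iterated 2S-LWS-Q

A sample with $n>p$ is in *general position* if any $p$ of the vectors $x_j$ are linearly independent and no $b$ fits $p+1$ observations exactly. We replace $m$ observations by arbitrary ones, called outliers, and call the remaining observations clean. As in Čížek (2007), the breakdown point is the largest $m/n$ for which the estimate stays bounded over all such replacements.

An *elemental fit* is the exact fit to $p$ observations with linearly independent regressors. Our main tool says that a weighted least squares step cannot cross a wide gap between the norms of elemental fits.

**Lemma 3.1** *For any data, let $b$ minimize $\mathcal L(v)=\sum_j\omega_jr_j^2(v)$, where $\omega_j\ge0$. Assume that $\mathcal L(b)\le1$ and that, for some $a>0$ and $C_0\ge1$,*

$$\langle v\rangle^2\le C_0a^2\{1+\mathcal L(v)\}\quad\text{for all }v\in\mathbb R^p.\tag{3}$$

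*Put $C=4(p+2)C_0$. If no elemental fit $v$ satisfies $a/2<\langle v\rangle<Ca/2$, then $\langle b\rangle\le a$.*

There are at most $\binom np$ elemental fits wherever the outliers are placed, so such a gap always exists.

**Theorem 3.2** *Let the original sample be in general position. There is a constant $C$, depending only on this sample, such that after any replacement of $m\le(n-p)/2$ observations, iterations exist and all of them satisfy*

$$\sup_{k\ge0}\langle\hat\beta_k\rangle\le C^{\binom np}\langle\hat\beta_0\rangle .\tag{4}$$

*Hence, if $\hat\beta_0$ has breakdown point $\varepsilon_n^{0*}$, the iterate chosen by any stopping rule and any accumulation point of the iteration have breakdown points at least $\min\{\varepsilon_n^{0*},\lfloor(n-p)/2\rfloor/n\}$.*

The value $\lfloor(n-p)/2\rfloor/n$ is the largest possible for regression equivariant estimators (Rousseeuw and Leroy, 1987). For quantile weights, Theorem 3.2 thus strengthens Theorem 4.2 of Čížek (2007) in both the number of steps and the number of outliers.

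Bound (4) is not specific to these weights. Consider iterated weighted least squares with weights $W\{r_j(\beta)/R_h(\beta)\}$, so that the scale is re-estimated in each step. Assume that $W\ge0$, that $u^2W(u)$ is bounded, and that $\inf_{|u|\le1}W(u)>0$. Then (4) holds whenever $m+p<h\le n-m$, with $C$ depending also on $W$ (see Appendix A).

## 4 Asymptotics of the maximum bias

The exponent in (4) may look like an artifact of the proof. This section shows that it is not.

### 4.1 Assumptions

Let $B_{n,k}(m)$ be the supremum of $\|\hat\beta_k-\beta^0\|$ over all replacements of $m$ observations and all iterations. It is a function of the original sample. The dimension $p$ and the fraction $\nu\in(0,1/2)$ are fixed, and "with high probability" means with probability tending to one as $n\to\infty$.

**Assumption A**

**A1** The original observations are independent and identically distributed, and $\varepsilon_j\sim N(0,1)$ is independent of $x_j$. Either $x_j\sim N(0,I_p)$, or $p\ge2$ and $x_j$ consists of a constant one and an $N(0,I_{p-1})$ vector.

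**A2** There is a constant $c_0$ such that $B_{n,0}(\lfloor\nu n\rfloor)\le c_0$ with high probability.

Assumption A1 is the usual central model of maximum-bias theory. Assumption A2 says that the start is robust uniformly in $n$. It holds for LTS, the minimizer of $\sum_{i\le h}R_i^2(b)$ with $h=\lfloor n/2\rfloor+\lfloor(p+1)/2\rfloor$ (see Appendix B).

### 4.2 Growth with the number of steps

**Theorem 4.1** *Let Assumption A hold, put*

$$\kappa(\nu)=H(1-\nu)^{-1/2},$$

*and let $1<\lambda<\kappa(\nu)<\Lambda$. There are constants $C$ and $k_0$, independent of $n$ and $k$, with the following properties.*

*(i) With high probability, $B_{n,k}(\lfloor\nu n\rfloor)\le C\Lambda^k$ for all $k\ge0$.*

*(ii) For each fixed $k\ge1$, there is with high probability a replacement of $\lfloor\nu n\rfloor$ observations under which every iteration satisfies*

$$\|\hat\beta_t-\beta^0\|\ge\lambda^k-1\quad\text{for all }t\ge k+k_0 .$$

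*If the model has an intercept, this replacement leaves the constant regressor unchanged.*

Thus $B_{n,k}^{1/k}$ tends to $\kappa(\nu)$ when first $n\to\infty$ and then $k\to\infty$. The rate depends neither on the dimension nor on the initial estimator. It can be evaluated from $H(1-\nu)=1-\nu-2c\varphi(c)$, where $\varphi$ is the standard normal density and $c$ is its $(1-\nu/2)$-quantile.

**Table 1:** Growth rate of the maximum bias per step.

| $\nu$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.40 |
|---|---|---|---|---|---|
| $\kappa(\nu)$ | 1.045 | 1.178 | 1.335 | 1.902 | 2.787 |

The lower bound exploits the fact that the weights belong to ranks. Almost all outliers are vertical and form a ladder of rapidly increasing responses. The rest form small groups of leverage points of increasing sizes. When the fit passes from one group to the next, a few large residuals disappear, so each rank on the ladder is taken over by a lower rung. This saves the whole weight $1-H(1-\nu)$ of the ladder, and the same ladder serves again in the next step.

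### 4.3 Growth with the sample size

With more regressors, the leverage points can be reused as well.

**Theorem 4.2** *Let Assumption A1 hold without intercept and with $p\ge3$. Let $\hat\beta_0$ be the LTS estimator and put $D=\lfloor p/3\rfloor$.*

*(i) There is a constant $C$ such that, with high probability, $\sup_kB_{n,k}(\lfloor\nu n\rfloor)\le\exp(Cn^p\log n)$.*

*(ii) Let $1/(D+1)<\alpha\le1$, $m=\lfloor\nu n^\alpha\rfloor$, and $0<\gamma<\alpha(D+1)-1$. With high probability, there is a replacement of $m$ observations under which every iteration satisfies*

$$\|\hat\beta_t-\beta^0\|\ge\exp(n^\gamma)\quad\text{for all }t\ge m^D .$$

For $\alpha=1$, any $\gamma<\lfloor p/3\rfloor$ is allowed. The logarithm of the worst bias is therefore a power of $n$ whose exponent grows linearly with $p$, as (4) suggests. For $p=30$, part (ii) shows that $n^{1/10}$ outliers make the bias diverge, although the breakdown point tends to $1/2$.

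The outliers in the proof form a counter with $D$ digits, which the iteration is forced to advance. The construction is in the spirit of the long paths known in linear programming (Klee and Minty, 1972), including their use of widely separated scales (Allamigeon et al., 2018).

## 5 Conclusion

Repeating the 2S-LWS-Q step preserves the finite-sample breakdown point, but in the normal model it destroys every bias bound that is uniform in the sample size. The limit of finite-sample breakdown points is thus a poor guide to the robustness of this iteration. The results concern the worst case and exact global minimization, and the outliers that we construct have extremely different magnitudes. Nevertheless, they give a reason to stop after one or two steps. Alternatively, all later steps can be confined to $\{b:S(b|\hat\beta_0)\le1\}$, which keeps the bias bounded under Assumption A by (10) below.

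We have not determined the exact exponent between $\lfloor p/3\rfloor$ and $p$, nor the smallest number of outliers that causes divergence.

## A Proofs of the fundamental properties

*Proof of Lemma 3.1:* Multiply the $j$th observation by $\omega_j^{1/2}$ and denote the resulting data by $(X,y)$. By (3), $X$ has rank $p$. Draw a set $J$ of $p$ rows with probability $\det(X_J)^2/\det(X^\top X)$, and let $v_J$ be its elemental fit. Then

$$Ev_J=b,\qquad E\mathcal L(v_J)\le(p+1)\mathcal L(b).$$

The identity is due to Jacobi (1841); see also Ben-Tal and Teboulle (1990). The inequality is due to Dereziński and Warmuth (2018), and it needs no general position. Indeed, the Cauchy–Binet formula gives $\det(X^\top X)\mathcal L(b)=\sum_{|I|=p+1}\det(X_I,y_I)^2$. For nonsingular $X_J$ and $j\notin J$, the term with $I=J\cup\{j\}$ equals $\det(X_J)^2\omega_jr_j^2(v_J)$, and each $I$ arises in this way at most $p+1$ times.

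By (3), $E\langle v_J\rangle^2\le(p+2)C_0a^2=Ca^2/4$. The gap assumption implies $\langle v_J\rangle\le a/2+2\langle v_J\rangle^2/(Ca)$. Hence $\langle b\rangle\le E\langle v_J\rangle\le a$. □

*Proof of Theorem 3.2:* In the original sample, let $A$ be the largest of all $|y_j|$ and $\|x_j\|$. Let $\varsigma>0$ be the smallest singular value of any $p\times p$ submatrix of the original design.

Fix $\beta$. There are $n-m>p$ clean observations, so at least one of them has a nonzero residual. Both $R_{z+1}(\beta)$ and $R_{n-m}(\beta)$ are therefore at most $A\langle\beta\rangle$, and

$$w_i(\beta)\ge\mu_1/(A\langle\beta\rangle)^2\quad\text{for }i\le n-m.\tag{5}$$

For a permutation $\pi$, put $S_\pi(v)=\sum_jw_{\pi(j)}(\beta)r_j^2(v)$. At least $n-2m\ge p$ clean observations have $\pi(j)\le n-m$. Using $p$ of them and (5), we obtain

$$\varsigma\|v\|\le A\sqrt p+A\langle\beta\rangle\{S_\pi(v)/\mu_1\}^{1/2}.$$

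Consequently,

$$\langle v\rangle^2\le C_0\langle\beta\rangle^2\{1+S_\pi(v)\},\qquad C_0=\Big(1+\frac{A\sqrt p}{\varsigma}\Big)^2+\frac{A^2}{\varsigma^2\mu_1}.\tag{6}$$

At each point, $S(\cdot|\beta)$ equals some $S_\pi$. It is thus coercive, and being continuous, it has a minimizer.

Let $b$ be any minimizer, and let $\Pi$ be the set of rankings compatible with the values $|r_j(b)|$. At each point near $b$, the criterion equals some $S_\pi$ with $\pi\in\Pi$. If zero were outside the convex hull of $\{\nabla S_\pi(b):\pi\in\Pi\}$, a separating direction would decrease all these functions, and hence the criterion. Some convex combination $\mathcal L$ of them is therefore minimized at $b$, and $\mathcal L(b)=S(b|\beta)\le1$. By (6), $\mathcal L$ satisfies (3) for every $a\ge\langle\beta\rangle$.

Put $C=4(p+2)C_0$. The intervals $(a/2,Ca/2)$ with $a=C^i\langle\hat\beta_0\rangle$, $i=0,\dots,\binom np$, are disjoint. One of them contains no value $\langle v\rangle$ of an elemental fit of the contaminated sample. For this $a$, Lemma 3.1 and induction give $\langle\hat\beta_k\rangle\le a$ for all $k$. □

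For the scheme described after Theorem 3.2, the condition $m+p<h\le n-m$ gives $0<R_h(\beta)\le A\langle\beta\rangle$. Divide its weights by $nR_h^2(\beta)\sup_uu^2W(u)$, so that $\min\mathcal L\le\mathcal L(\beta)\le1$. At least $p$ of the $h$ smallest residuals are clean, and their weights are at least a constant times $\langle\beta\rangle^{-2}$. Hence (6) holds for $\mathcal L$ with another $C_0$, and the last paragraph of the proof applies.

## B Proofs of asymptotic properties

By translation, we take $\beta^0=0$. Write $b_0$ for the intercept (zero if there is none), $b_1$ for the first slope, and $b_*$ for the remaining slopes. An original residual at $b$ has the law $N\{-b_0,\sigma^2(b)\}$, where $\sigma^2(b)=1+b_1^2+\|b_*\|^2$. The original sample is almost surely in general position.

The sets $\{|y-x^\top b|\le c\}$ form a Vapnik–Chervonenkis (VC) class. Put $g=\lceil n^{2/3}\rceil$. With high probability, we thus have for $n'\in\{n,n-m\}$ and all $b,c$ that

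$$\big|\#\{j\le n':|r_j(b)|\le c\}-n'P(|r_1(b)|\le c)\big|\le g/4.\tag{7}$$

The variables $r_1(b)/\langle b\rangle$ are normal with second moments in $[1/2,1]$. For each $\eta>0$, there is therefore $a\in(0,1)$ such that, with high probability and for all $b$, the original residuals satisfy

$$\#\{j:|r_j(b)|<a\langle b\rangle\}\le\eta n,\qquad\#\{j:|r_j(b)|>\langle b\rangle/a\}\le\eta n.\tag{8}$$

Take $\eta$ small and $m\le\nu n$. By (8), the LTS criterion of any contaminated sample is at most $h/a^2$ at zero and at least $(h-m-\eta n)a^2\langle b\rangle^2$ at $b$. This verifies A2 for LTS.

*Proof of Theorem 4.1(i):* Let $m=\lfloor\nu n\rfloor$. Choose $\eta$ so small that $2\nu+4\eta<1$ and $H(1-\nu-4\eta)>\Lambda^{-2}$. Let $m_t$ be the number of outliers with $|r_j(\hat\beta_t)|>\langle\hat\beta_t\rangle/a$. By (8),

$$R_i(\hat\beta_t)\le\langle\hat\beta_t\rangle/a\ \text{ for }i\le n-m_t-\eta n,\qquad R_i(\hat\beta_t)\ge a\langle\hat\beta_t\rangle\ \text{ for }i>m-m_t+\eta n.\tag{9}$$

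On the ranks in $(m+\eta n,\,n-m-\eta n]$, both bounds hold at every parameter value. The weight of these ranks is bounded away from zero. Hence (2) yields a constant $C_2$ such that

$$S(b|\beta)\le1\quad\text{implies}\quad\langle b\rangle\le C_2\langle\beta\rangle.\tag{10}$$

Now divide time into runs. A run that begins at $t_0$ lasts as long as $m_t\ge m_{t_0}-\eta n$, and the next run begins when this fails. There are at most $1+1/\eta$ runs. For a given run, let

$$I=\{i:m-m_{t_0}+2\eta n<i\le n-m_{t_0}-\eta n\}.$$

This set has at least $n-m-3\eta n-1$ elements. Since the $\mu_i$ increase, $\mu(I)\ge\Lambda^{-2}$ for large $n$. On $I$, the upper bound in (9) holds at $t_0$, and the lower bound holds throughout the run. Multiplying the inequalities (2), we obtain within the run

$$a\langle\hat\beta_t\rangle\le\Gamma_I(\hat\beta_t)\le\Lambda^{t-t_0}\Gamma_I(\hat\beta_{t_0})\le\Lambda^{t-t_0}\langle\hat\beta_{t_0}\rangle/a .$$

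The boundedly many steps between runs are covered by (10), and $\hat\beta_0$ is covered by A2. □

In both lower bounds, we replace the last $m$ observations by outliers that depend on a parameter $M$. We first fix a large $n$ and a sample in the relevant high-probability events, and then let $M\to\infty$. The symbol $o(1)$ refers to the latter limit. By A2 and Theorem 3.2, all iterates lie in a compact ball $\mathcal B$ that does not depend on the outliers. We may therefore pass to subsequences of $M$ along which the iterates under consideration converge. A property established along all such subsequences holds for all large $M$, uniformly over iterations.

*Proof of Theorem 4.1(ii):* Put $m=\lfloor\nu n\rfloor$, $H_0=H(1-\nu)$, $\tau_l=(\lambda^{2l}-1)^{1/2}$, $Z=gk(k+1)/2$, and $L=m-Z$. Note that $\lambda^2H_0<1$ and $Z/n\to0$. The symbol $\delta_n$ denotes various positive deterministic sequences tending to zero. There are two kinds of outliers.

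- *Group $l$*, for $l=1,\dots,k$, consists of $lg$ identical points with residual $M(\tau_l-b_1)-b_0$.
- The *ladder* consists of $L$ points with residuals $M^{u/(2L)}-b_0$, $u=1,\dots,L$.

A convergent sequence $b=b_M$ has *level* $l\ge1$ if $b_1\to\tau_l$, and level $0$ if there is no such $l$. We say that $b$ is *caught* by group $l$ if the absolute residual of that group is at most one. Below, $\beta$ and $b$ are consecutive iterates.

*Step 1: the level does not decrease.* At level $l$, exactly $Z-lg$ residuals are of exact order $M$, and the others are $o(M)$. On the highest $Z$ ranks, $S(b|\beta)\le1$ gives $R_i(b)\le\mu_i^{-1/2}R_i(\beta)$. The claim follows.

*Step 2: if $b$ has level $l\ge1$, it is caught by group $l$.* Suppose not. Change $b_1$ by $o(1)$ to obtain $b'$ that fits group $l$ exactly. Then $R_i(b')\le\{1+o(1)\}R_i(b)+o(1)$ for all $i$, and $R_i(b')=0$ for $i\le g$. At $b$, no outlier residual and at most $p$ clean residuals can tend to zero. Hence $R_g(b)$ is bounded away from zero, and so is $w_g(\beta)$ by (5). For some $c>0$, this gives

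$$S(b'|\beta)\le\{1+o(1)\}\{S(b|\beta)-c\}<S(b|\beta),$$

which contradicts the minimality of $b$.

*Step 3: a competitor.* Let $v$ be caught by group $l$, or let it have level $l=0$. We call the first $n-m+lg$ ranks *low*. The ladder occupies the next $L$ ranks, and we call the remaining ones *top* ranks. The weights of these three blocks tend to $H_0$, $1-H_0$, and $0$ as $n\to\infty$.

For $l<j\le k$, put $\rho^2=(\lambda^{2j}+\|v_*\|^2)/\sigma^2(v)$. Define $v^{(j)}$ by keeping $v_*$, multiplying the intercept by $\rho$, and choosing the first slope so that group $j$ is fitted exactly. The distribution function of a clean residual at $v^{(j)}$ differs uniformly by $o(1)$ from that of $\rho\,r_1(v)$.

For a low rank $i$, at least $i-lg$ clean absolute residuals at $v$ are at most $R_i(v)$. By (7), at least $i-lg-g$ clean absolute residuals at $v^{(j)}$ are at most $\rho R_i(v)$. Group $j$ adds $jg\ge lg+g$ zeros. Therefore

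$$R_i(v^{(j)})\le\rho R_i(v)\quad\text{on the low ranks of }v.\tag{11}$$

Moreover, the ladder is shifted upwards by at least $g$ ranks at $v^{(j)}$. Hence $R_i(v^{(j)})/R_i(v)\to0$ on the ladder ranks of $v$.

*Step 4: if $\beta$ is caught by group $l<k$, the level of $b$ exceeds $l$.* Otherwise $b$ is caught by group $l$, by Steps 1 and 2. The ladder then occupies the same ranks at $\beta$ and $b$. Writing $U$ for the contribution of the low ranks to $S(b|\beta)$, we have

$$U+1-H_0-\delta_n\le S(b|\beta)\le1.\tag{12}$$

Compare $b$ with $b^{(l+1)}$, for which $\rho\le\lambda+o(1)$. On the top ranks, $R_i(b^{(l+1)})/R_i(\beta)$ is bounded by a constant depending only on $\tau_1,\dots,\tau_k$. Step 3 thus gives

$$S(b|\beta)\le S(b^{(l+1)}|\beta)\le\lambda^2U+\delta_n.$$

Together with (12), this yields $1-H_0\le(\lambda^2-1)H_0+\delta_n$. For large $n$, this contradicts $\lambda^2H_0<1$.

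*Step 5: level $0$ is left within a bounded time.* Let both $\beta$ and $b$ have level $0$, so that (12) holds again. Let $\tau_j$ be nearest to $\lim\beta_1$, and compare $b$ with $\beta^{(j)}$. Either $j=1$ or $\lim\beta_1\ge\tau_{j-1}$, so $\rho\le\lambda+o(1)$. By the triangle inequality, $R_i(\beta^{(j)})/R_i(\beta)\le2+o(1)$ on the top ranks. Hence $S(b|\beta)\le\lambda^2H_0+\delta_n$, and (12) gives

$$U\le H_0-(1-\lambda^2H_0)+\delta_n .$$

We can therefore choose $\eta>0$ and $\vartheta\in(0,1)$, depending only on $\nu$ and $\lambda$, so that $U\le\vartheta^2\mu(I)$ for $I=(\eta n,\,n-m-\eta n]$ and large $n$. At level $0$, these ranks belong to clean observations. If $\hat\beta_0,\dots,\hat\beta_t$ all have level $0$, then (2) and (8) imply $a\le\vartheta^t(1+c_0)/a$. This fails for some $t=k_0\ge1$ that is independent of $n$ and $k$.

By Steps 1, 2, 4, and 5, the iterate $\hat\beta_{k+k_0}$ is caught by group $k$ for all large $M$. By Steps 1 and 2, for all large $M$ every successor of an iterate caught by group $k$ is again caught by it. All these iterates have first slope $\tau_k+o(1)>\lambda^k-1$. □

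*Proof of Theorem 4.2(i):* With high probability, $A\le n$. The smallest singular value of a standard normal $p\times p$ matrix is below $t$ with probability $O(t)$ (Edelman, 1988). A union bound thus gives $\varsigma\ge n^{-p-1}$ with high probability. Since $\mu_1\asymp n^{-3}$, the constant in (6) satisfies $\log C_0=O(\log n)$. The claim follows from (4) and A2. □

For part (ii), choose $\eta\in(0,\alpha)$ with $\gamma<(\alpha-\eta)(D+1)-1$, and put

$$K=\lfloor mn^{-\eta}\rfloor,\qquad N=K^D,\qquad\delta=mn^{-1-\eta},\qquad s=\lceil\log n\rceil.$$

Then $\delta(N-1)/n^\gamma\to\infty$. Let $\theta_\ell^\circ=(e^{\delta\ell}-1,0,\dots,0)^\top$ for $0\le\ell<N$. Let $\bar R_i(b)$ be the ordered absolute residuals of the $n-m$ clean observations. Put $T_j(b)=\sum_{i\le j}\bar R_i^2(b)$ and $j_0=h-(p-1)s-1$.

**Lemma B.1** *Under the assumptions of Theorem 4.2(ii), the following holds with high probability:*

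$$\sum_{i=1}^{n-m}\mu_{i+ps}\Big\{\frac{\bar R_i^2(\theta^\circ_{\ell+1})}{\bar R_i^2(\theta^\circ_\ell)}-1\Big\}<\delta\log^2n\quad\text{for all }\ell<N-1,\tag{13}$$

$$T_{h-ps}(\theta_0^\circ)<\min_bT_{j_0}(b).\tag{14}$$

*Proof:* The rescaled residuals $e^{-\delta\ell}r_j(\theta_\ell^\circ)=e^{-\delta\ell}(\varepsilon_j+x_{j1})-x_{j1}$ have densities bounded by one. Denote their ordered absolute values by $\tilde R_{i\ell}$, and put $\Delta_\ell=\delta e^{-\delta\ell}\log n$. With high probability, $\max_j|\varepsilon_j+x_{j1}|\le\log n$, and then $\tilde R_{i,\ell+1}\le\tilde R_{i\ell}+\Delta_\ell$. Union bounds give

$$P\Big(\tilde R_{1\ell}<\frac{\Delta_\ell}{n\log^2n}\Big)\le\frac{2\delta e^{-\delta\ell}}{\log n},\qquad P\Big(\tilde R_{i\ell}<\frac i{20n}\Big)\le\Big(\frac e{10}\Big)^i .$$

The first probabilities summed over $\ell$, and the second summed over $\ell$ and $i>\log^2n$, tend to zero. We exclude these events.

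The ranks $i\le\log^2n$ have total weight $O(n^{-3}\log^6n)$ and squared ratios $O(n^2\log^4n)$. They contribute at most $O(n^{-1}\log^{10}n)$ to (13), which is negligible relative to $\delta$. For the other ranks, the squared ratio is at most

$$e^{2\delta}(1+20n\Delta_\ell/i)^2\le1+O(\delta\log n)(n/i)^2.$$

Since $\sum_{i>\log^2n}\mu_{i+ps}(n/i)^2=O(1)$, inequality (13) follows.

For (14), note that $T_{j_0}(0)-T_{h-ps}(0)\ge(s-1)\bar R^2_{h-ps}(0)\to\infty$ in probability. It remains to show that $T_{j_0}(0)-\min_bT_{j_0}(b)=O_p(1)$. For every $c\ge0$,

$$T_{j_0}(b)\ge\sum_{j\le n-m}\min\{r_j^2(b),c\}-(n-m-j_0)c,$$

with equality at $b=0$ for $c=\bar R^2_{j_0}(0)$. With high probability, this $c$ lies in a fixed interval $[c_1,c_2]\subset(0,\infty)$. It thus suffices to bound $\sum_jf_{b,c}(x_j,\varepsilon_j)$ from below, uniformly in $b$ and $c\in[c_1,c_2]$, where

$$f_{b,c}(x,\varepsilon)=\min\{(\varepsilon-x^\top b)^2,c\}-\min\{\varepsilon^2,c\}.$$

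Since $\varepsilon-x^\top b\sim N(0,1+\|b\|^2)$, we have $Ef_{b,c}\ge c_3\min\{\|b\|^2,1\}$ for some $c_3>0$. The functions $f_{b,c}$ are semialgebraic of bounded complexity and hence form a VC-subgraph class. They are bounded by $c_2$, and by $2c_2^{1/2}t\|x\|$ if $\|b\|\le t$. For such a class, the expected supremum of the centered sums is at most a constant times $\sqrt n$ times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

By Markov's inequality, the sum is negative somewhere on a shell $2^{i-1}<\sqrt n\|b\|\le2^i$ within the unit ball with probability $O(2^{-i})$. It is negative somewhere outside the unit ball with probability $O(n^{-1/2})$. On $\sqrt n\|b\|\le2^J$, it is at least $-O_p(2^J)$. Summing over $i>J$ for a large fixed $J$ completes the proof. □

*Proof of Theorem 4.2(ii):* Enlarge $\mathcal B$ so that all $\theta^\circ_\ell$ lie in its interior.

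*Step 1: the counter.* For $\varrho>0$, introduce affine coordinates as follows. Let $V_D=1+b_1$, and name $b_2/\varrho,\dots,b_{3D}/\varrho$ as $\xi_1,\dots,\xi_D$, $V_1,\dots,V_{D-1}$, $U_1,\dots,U_D$. Put $V_0=U_0=1$. For $\zeta>0$ and each $d\le D$, define three families of affine functions of $b$, each indexed by $i=0,\dots,K-1$:

$$\xi_d-i,\qquad\xi_d-i+\zeta\big(V_d-e^{\delta iK^{d-1}}V_{d-1}\big),\qquad\xi_d-i+\zeta\big(U_d-n^{-iK^{d-1}}U_{d-1}\big).$$

For each $j>3D$, add the family consisting of the single function $b_j$. There are $p$ families in total.

Let $\ell=\sum_di_dK^{d-1}$ with digits $0\le i_d<K$. The functions with indices $i_d$ and the single functions have a unique common zero $\theta_\ell$, which we call a *vertex*. It does not depend on $\zeta$, it satisfies $V_D=e^{\delta\ell}$ and $U_D=n^{-\ell}$, and it tends to $\theta^\circ_\ell$ as $\varrho\to0$. Fix $\varrho$ so small that all vertices lie in $\mathcal B$, no clean residual vanishes at a vertex, and (13)–(14) hold with $\theta_\ell$ in place of $\theta^\circ_\ell$.

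Next, fix $\zeta$ so small that all terms $\zeta(\cdot)$ are at most $1/10$ in absolute value on $\mathcal B$. A function with index $i$ can then vanish in $\mathcal B$ only if $|\xi_d-i|\le1/10$. Consequently, at most $p$ of the functions vanish at any point of $\mathcal B$, and exactly $p$ vanish only at the vertices.

At a vertex, the $j$th smallest nonzero absolute value within a family lies in $[j/2-1/10,\,j+1/10]$. The ordered nonzero absolute values at any two vertices thus differ by factors of at most $3$.

*Step 2: the outliers.* Every affine function of $b$ is the residual of some observation. For each function $f$ of Step 1, we take $s$ outliers with residual $Mf(b)$ and call them *pins*. Their number is $P\le psK\le m/2$.

Let $Y$ exceed twice every clean absolute residual on $\mathcal B$. The other $m-P$ outliers, the *drivers*, have residuals

$$Y\{j+mn^NU_D(b)\},\qquad j=1,\dots,m-P.$$

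At any $b$, at most one driver has an absolute residual below $Y/2$. At $\theta_\ell$, all driver residuals lie between $Ymn^{N-\ell}$ and twice that value.

Let $r_0$ be half the smallest clean absolute residual over all vertices. We say that $b$ is *caught at $\ell$* if the $ps$ pins through $\theta_\ell$ have absolute residuals at most $r_0$. In that case $b\to\theta_\ell$ as $M\to\infty$. The ranks at $b$ then form four consecutive blocks: these $ps$ pins, the clean observations, the drivers, and the remaining pins, whose residuals are of order $M$. The drivers' block has weight at least $c_4m/n$ for a constant $c_4>0$.

*Step 3: minimizers near a vertex are caught.* Let $b\to\theta_\ell$ minimize a criterion $\sum_iw_iR_i^2$ with $w_i\ge0$. Assume that the minimum stays bounded and that $w_{ps}$ is bounded away from zero. We have $R_i(\theta_\ell)\le\{1+o(1)\}R_i(b)$ for all $i$, and $R_{ps}(\theta_\ell)=0$. Minimality therefore forces $R_{ps}(b)\to0$. Only the pins through $\theta_\ell$ can have residuals tending to zero, so $b$ is caught at $\ell$. This applies to LTS and, by (5), to each step of the iteration.

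*Step 4: LTS is caught.* Suppose that $\hat\beta_0$ converges to a point that is not a vertex. Then all but at most $(p-1)s+1$ outliers have larger absolute residuals than every clean observation. The LTS criterion at $\hat\beta_0$ is thus at least $\min_bT_{j_0}(b)$. At $\theta_0$ it equals $T_{h-ps}(\theta_0)$, which is smaller by (14). Hence $\hat\beta_0$ tends to a vertex, and Step 3 applies.

*Step 5: the counter advances.* Let the iterate $\beta$ be caught at $\ell$, and let $b$ be its successor. The value $R_{n-P+ps}(\beta)$ is bounded, and so is $R_{n-P+ps}(b)$ because $S(b|\beta)\le1$. At least $ps$ pins therefore have bounded residuals at $b$, so at least $p$ of the functions vanish at $\lim b$. By Steps 1 and 3, $b$ is caught at some $\ell'$.

If $\ell'<\ell$, the ratios $R_i(b)/R_i(\beta)$ on the drivers' block are at least $n/2-o(1)$. Then $S(b|\beta)\ge c_4mn/4-o(1)>1$, which is impossible.

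If $\ell'=\ell<N-1$, then $S(b|\beta)\ge\sum_{i>ps}\mu_i-o(1)$. Compare $b$ with $\theta_{\ell+1}$. Its lowest $ps$ residuals vanish, and the clean block is controlled by (13). The ratios are at most $2/n+o(1)$ on the drivers' block and at most $3+o(1)$ on the last block. Hence

$$S(\theta_{\ell+1}|\beta)-\sum_{i>ps}\mu_i\le\delta\log^2n-\Big(1-\frac4{n^2}\Big)\frac{c_4m}n+8P\mu_n+o(1).$$

The first and third terms are $O(mn^{-1-\eta}\log^2n)$. For large $n$, the right-hand side thus has a negative limit as $M\to\infty$, which contradicts the minimality of $b$.

We conclude that $\ell'\ge\min\{\ell+1,N-1\}$. For a sufficiently large fixed $M$, every iteration is therefore caught at $N-1$ at all times $t\ge N-1$. Since $N\le m^D$, its norm is at least $e^{\delta(N-1)}-2\ge\exp(n^\gamma)$ for all $t\ge m^D$. □
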